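# Sharp Comparisons Between Semi-Relaxed Gromov-Wasserstein and Gromov-Hausdorff Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark, Needham and Weighill introduced symmetrized semi-relaxed Gromov-Wasserstein distances $\widehat d_p$ and showed that $\widehat d_\infty$ induces the Gromov-Hausdorff topology on precompact families. We determine how far this can be made quantitative, for every $p\in[1,\infty]$. On compact spaces of diameter at most one whose balls of radius $r\le1$ have mass at least $ar^s$, we prove that $\widehat d_p\ge c\,d_{\mathrm{GH}}^{\kappa}$ with $\kappa=s+1+s(2s+1)/p$. For $a\le1/8$ we construct examples attaining this bound up to a constant. No smaller exponent holds for all Ahlfors $s$-regular spaces either, even if $c$ may depend on the regularity constant. For uniform measures on at most $n$ points, the largest ratio $d_{\mathrm{GH}}/\widehat d_p$ has order $n^{1+1/p}$. At $p=\infty$ this closes the gap between $\log n$ and $n$ left by Oles and Vixie for the modified Gromov-Hausdorff distance. We also show that $\widehat d_\infty$ is not uniformly equivalent to any length metric.

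## 1 Introduction

Many methods for comparing data sets look for a map from one into the other that nearly preserves distances. The semi-relaxed Gromov-Wasserstein (srGW) problem [11] measures the error of the best such map in an averaged sense, and does not require the map to cover its target. Clark, Needham and Weighill [4] extended this problem to all exponents $p$, and considered the symmetrization

$$\widehat d_p(X,Y)=\max\{d_{\mathrm{srGW},p}(X,Y),\ d_{\mathrm{srGW},p}(Y,X)\}.\tag{1}$$

They identified $\widehat d_\infty$ with Mémoli's modified Gromov-Hausdorff distance [8]. It is therefore a metric, and it induces the same topology as the Gromov-Hausdorff (GH) distance on precompact families. For $p<\infty$ they showed that the triangle inequality fails.

A small value of (1) says that each space nearly embeds in the other. The two embeddings need not be inverse to one another, so it is not clear how similar the spaces must be. In this paper we find how small (1) has to be in order to certify a given GH distance.

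**Contributions.**

- Under a lower bound of order $r^s$ on the mass of balls, we find the optimal exponent $\kappa$ in the inequality $\widehat d_p\ge c\,d_{\mathrm{GH}}^\kappa$ (Theorem 2). For $s=p=2$ it is $8$, whereas the exponent $3$ suffices for the usual Gromov-Wasserstein distance.
- The simplest extremal examples have very uneven weights. A recursive construction approaches the same exponent with Ahlfors regular spaces carrying Hausdorff measure, at the expense of the regularity constant (Theorem 4).
- We find the order of the largest ratio $d_{\mathrm{GH}}/\widehat d_p$ for uniform measures on at most $n$ points (Theorem 6). This gives the modulus of continuity in the topological equivalence of [4, 8], up to constant factors in its value and argument (Corollary 7).
- We show that spaces which are arbitrarily close in $\widehat d_\infty$ need not be joined by a path of small diameter (Theorem 8).

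## 2 Semi-Relaxed Gromov-Wasserstein Distance and Hölder Bounds

**Semi-Relaxed Distances.** Throughout, an **mm-space** is a compact metric space $(X,d_X)$ with a fully supported Borel probability measure $\mu_X$. Balls $B(x,r)$ are closed, and $1/\infty=0$. A **semi-coupling** from $X$ to $Y$ is a probability measure $\gamma$ on $X\times Y$ with first marginal $\mu_X$. With $\Gamma(x,y,x',y')=d_X(x,x')-d_Y(y,y')$, one sets

$$d_{\mathrm{srGW},p}(X,Y)=\tfrac12\inf_\gamma\|\Gamma\|_{L^p(\gamma\otimes\gamma)}.$$

Requiring also that the second marginal be $\mu_Y$ gives the Gromov-Wasserstein distance $d_{\mathrm{GW},p}$ [7]. The GH distance is half the infimum, over correspondences $R\subset X\times Y$, of $\sup_{R\times R}|\Gamma|$.

By [4, Theorem 9], $\widehat d_\infty$ does not depend on the measures: $2\widehat d_\infty(X,Y)$ is the infimum of the numbers $\eta$ for which there are maps $X\to Y$ and $Y\to X$ changing every distance by at most $\eta$.

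**The Optimal Exponent.** For $p<\infty$, a set of very small mass has little effect on (1). A comparison with $d_{\mathrm{GH}}$ therefore needs a hypothesis on the measures.

**Definition 1 (Mass Conditions).** Let $s>0$ and $0<a\le1$. The class $\mathcal M(s,a)$ consists of the mm-spaces of diameter at most $1$ such that

$$\mu_X(B(x,r))\ge ar^s\qquad\text{for all }x\in X,\ 0<r\le1.$$

The class $\mathcal A(s,a)$ of **Ahlfors regular** spaces consists of those members of $\mathcal M(s,a)$ that also satisfy $\mu_X(B(x,r))\le r^s/a$.

Our main result is the following.

**Theorem 2 (Sharp Hölder Comparison).** *Let $s>0$ and $p\in[1,\infty]$, and put*

$$\kappa=s+1+\frac{s(2s+1)}{p}.$$

1. *For each $a\in(0,1]$ there is $c=c(s,a,p)>0$ such that $\widehat d_p(X,Y)\ge c\,d_{\mathrm{GH}}(X,Y)^\kappa$ for all $X,Y\in\mathcal M(s,a)$.*
2. *There are $C=C(s,p)$ and finite spaces $X_k,Y_k\in\mathcal M(s,1/8)$ such that $0<d_{\mathrm{GH}}(X_k,Y_k)\to0$ and $\widehat d_p(X_k,Y_k)\le C\,d_{\mathrm{GH}}(X_k,Y_k)^\kappa$.*

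All proofs are in the Appendix. The exponent arises as follows. Suppose that a point of $Y$ is much farther than $\varepsilon$ from the image of $X$, and apply the two near-embeddings to it alternately. Within $T\approx\varepsilon^{-s}$ rounds, two points of its orbit are $\varepsilon$-close. Some distance must therefore shrink by about $\delta=\varepsilon/T$ per round. A change of size $\delta$ affects a set of pairs of mass at least of order $\delta^{2s}$, so the total cost is at least of order $T\delta^{p+2s}=\varepsilon^{p\kappa}$. Part (2) shows that no other pairs need to contribute.

**Remark 3 (The Cost of Semi-Relaxation).** On $\mathcal M(s,a)$, the sampling step of our proof alone gives $d_{\mathrm{GW},p}\ge c\,d_{\mathrm{GH}}^{1+2s/p}$. The rest of $\kappa$ is due to dropping the second marginal constraint.

**Ahlfors Regular Spaces.** The examples in Theorem 2 place very light atoms next to heavy ones. One might expect a much better exponent when the measure is evenly spread and determined by the metric. The next result rules out any improvement that is independent of the regularity constant.

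**Theorem 4 (Sharpness for Hausdorff Measure).** *Let $s>0$, $p\in[1,\infty)$ and $0<\kappa'<\kappa$. There are $a>0$ and spaces $X_k,Y_k\in\mathcal A(s,a)$, each carrying its normalized $s$-dimensional Hausdorff measure, such that $0<d_{\mathrm{GH}}(X_k,Y_k)\to0$ and*

$$\frac{\widehat d_p(X_k,Y_k)}{d_{\mathrm{GH}}(X_k,Y_k)^{\kappa'}}\longrightarrow0.$$

*For $p=\infty$ there are such spaces with $\widehat d_\infty(X_k,Y_k)\le C\,d_{\mathrm{GH}}(X_k,Y_k)^{s+1}$.*

**Remark 5.** For $p<\infty$ the constant $a$ depends on $\kappa'$, and we do not know whether $\kappa$ itself is attained in a single class $\mathcal A(s,a)$. Our examples are totally disconnected. We make no claim of optimality for manifolds or for subsets of Euclidean space.

**Related Work.** One-sided distortion was used for partial surface matching in [2]. Mémoli [8] introduced its symmetrization and proved the topological equivalence with $d_{\mathrm{GH}}$ that is used in [4]. The use of lower mass bounds to pass from averaged to uniform distortion is standard in Gromov-Wasserstein theory; see [7].

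The closest quantitative results are those of Oles and Vixie [9], which concern $p=\infty$. They prove that $d_{\mathrm{GH}}\le(2n-1)\widehat d_\infty$ for spaces with at most $n$ points, and they construct ultrametric spaces for which the ratio is at least of order $\log n$. Their upper bound iterates the two maps, as does ours. Our Lemma 12 is a quantitative form of the classical recurrence proof that an isometric self-embedding of a compact space is onto; see [5]. We know of no earlier lower bound on $\widehat d_p$ in terms of $d_{\mathrm{GH}}$ for finite $p$.

Shift constructions related to ours appear in [1], where they separate the Hausdorff distance from the GH distance, and in [10], where they give bounded noncompact spaces with no GH midpoint.

## 3 Finite Spaces and the Modified Gromov-Hausdorff Distance

**Uniform Measures.** In applications the spaces are usually finite, with equal weights.

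**Theorem 6 (Sharp Ratio for Finite Spaces).** *Let $p\in[1,\infty]$. If $X$ and $Y$ have at most $n$ points and carry uniform measures, then*

$$d_{\mathrm{GH}}(X,Y)\le5\,n^{1+1/p}\,\widehat d_p(X,Y).$$

*For each $n\ge7$ there are such spaces, of diameter $3$, with*

$$d_{\mathrm{GH}}(X,Y)\ge\tfrac18\qquad\text{and}\qquad\widehat d_p(X,Y)\le(10/n)^{1+1/p}.$$

In particular, the bound $2n-1$ of [9] has the correct order. In our examples, $X$ is obtained from $Y$ by deleting one point.

**Precompact Families.** Let $N:(0,\infty)\to\{1,2,\dots\}$ be nonincreasing. Let $\mathcal F_N$ be the family of compact metric spaces of diameter at most $1$ in which, for every $r$, any set with pairwise distances greater than $r$ has at most $N(r)$ points. By Gromov's compactness theorem [3], a family of compact spaces of diameter at most $1$ is GH precompact exactly when it lies in some $\mathcal F_N$.

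**Corollary 7.** *Let $\omega_N(\varepsilon)=\inf\{\widehat d_\infty(X,Y):X,Y\in\mathcal F_N,\ d_{\mathrm{GH}}(X,Y)\ge\varepsilon\}$. If $0<\varepsilon\le1/24$ and $N(24\varepsilon)\ge7$, then*

$$\frac{\varepsilon}{10\,N(\varepsilon/2)}\le\omega_N(\varepsilon)\le\frac{80\,\varepsilon}{N(24\varepsilon)}.$$

**Paths.** The GH distance is a geodesic metric on the isometry classes of compact metric spaces [6]. The examples of Theorem 6 show that semi-relaxation destroys this property.

**Theorem 8 (Absence of Short Paths).** *For every $\delta>0$ there are finite metric spaces $X,Y$ with $\widehat d_\infty(X,Y)\le\delta$ such that every $\widehat d_\infty$-continuous path of compact metric spaces from $X$ to $Y$ contains a space $W$ with $\widehat d_\infty(X,W)\ge1/100$. Consequently, $\widehat d_\infty$ is not uniformly equivalent to any length metric on the isometry classes of compact metric spaces.*

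## 4 Construction of the Examples

All of our examples come from one construction. We shrink a space in many cheap steps and arrange the intermediate spaces around a cycle. A rotation of the cycle then performs all of the steps at once.

**Definition 9 (Chains).** A **block** is a compact metric space $Z$ of diameter at most $1$ with a finite, fully supported Borel measure $m$. For $p<\infty$, the **cost** of a Borel map $f:Z\to Z'$ is

$$\operatorname{cost}(f)=\iint|d_Z(z,z')-d_{Z'}(f(z),f(z'))|^p\,dm(z)\,dm(z').$$

A **chain** $\mathbf Z$ of length $T\ge1$ is a sequence of blocks and Borel maps $f_t:Z_t\to Z_{t+1}$, for $0\le t<T$. The maps need not preserve measure. Put $\|\mathbf Z\|_p=(\sum_t\operatorname{cost}(f_t))^{1/p}$, and let $\|\mathbf Z\|_\infty$ be the supremum of the changes of distance under the maps $f_t$. The chain is **shrinking** if $\operatorname{diam}Z_0=1$, $\operatorname{diam}Z_T\le1/2$, and $Z_T$ embeds isometrically in $Z_0$.

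**The Cycle.** Fix a shrinking chain and $\varepsilon>0$, and put $L=2T+2$. Let $u$ be a translation-invariant ultrametric on $\mathbb Z/L$ whose nonzero values are at least $2\varepsilon$, and whose maximum is attained at consecutive indices.

Given blocks $F_0,\dots,F_{L-1}$, called **fibers**, we make their disjoint union into an mm-space.

- Distances within a fiber are multiplied by $\varepsilon$.
- For $i\ne j$, points of $F_i$ and $F_j$ are at distance $u(i,j)+\varepsilon$ if $i-j\equiv\pm1\pmod L$, and at distance $u(i,j)$ otherwise.
- The measure is the sum of the measures of the fibers, normalized to have mass one.

The triangle inequality holds for points in three different fibers because

$$u(i,j)+\varepsilon\le\max\{u(i,l),u(l,j)\}+\varepsilon\le u(i,l)+u(l,j).$$

The other cases are immediate.

Let $X$ be the space with fibers $F_{2t}=F_{2t+1}=Z_t$ for $0\le t\le T$. Let $Y$ have the same fibers, except that $F_{L-2}=Z_0$:

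$$X:\ Z_0,Z_0,Z_1,Z_1,\dots,Z_{T-1},Z_{T-1},Z_T,Z_T;$$

$$Y:\ Z_0,Z_0,Z_1,Z_1,\dots,Z_{T-1},Z_{T-1},Z_0,Z_T.$$

Then $X$ embeds in $Y$, and rotation by two places nearly embeds $Y$ in $X$. Only $Y$ has a fiber that is much smaller than both of its neighbors.

**Example 10 (Two Points).** For $t<T$ let $Z_t$ be two points at distance $1-t/T$, and let $Z_T$ be one point. Use counting measures and surjective maps. This chain is shrinking, and $\|\mathbf Z\|_p=(2T)^{1/p}/T$.

**Example 11 (Walking).** Let $n\ge2$ and $\delta=1/n$. Start with four points $x_0,x_1,y_0,y_1$ such that $d(x_0,x_1)=d(y_0,y_1)=\delta$ and all $d(x_i,y_j)=1$. In each of $n-1$ rounds, lower the four distances $d(x_i,y_j)$ by $\delta$, one at a time. These distances stay at least $\delta$ and differ from one another by at most $\delta$, so every stage is a metric space.

In the source of the step that lowers $d(x_i,y_j)$, give $x_i$ and $y_j$ mass $\delta^s/4$ each, and give the other two points mass $1/4$ each. Thus each side puts its weight on one foot and moves the other.

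After the last round all distances equal $\delta$. Give $x_0$ mass $1/4$ and the other points mass $\delta^s/4$, and collapse those three points to one. The result is two points at distance $\delta$, which we give mass $1/4$ each. Adding two identity steps produces a shrinking chain of length $T=4n-1$.

Each step changes distances by at most $\delta$ and costs at most $\delta^{p+2s}$. Hence

$$\|\mathbf Z\|_p\le T^{1/p}\delta^{1+2s/p}\le4^{1+2s/p}\,T^{-1-(2s-1)/p}.\tag{2}$$

Each block has mass at most $1$. Every point has mass at least $\delta^s/4$ and lies within $\delta$ of a point of mass $1/4$. So $m(B(z,r))\ge r^s/4$ for $0<r\le1$.

**Walking with Hausdorff Measure.** For Theorem 4 we replace the four points by Cantor sets. A foot can gain weight at no cost, by embedding isometrically in a larger Cantor set. It loses weight by shrinking, which is the original problem at a smaller scale. This leads to two coupled recursions, solved in Section A.2.

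## References

[1] H. Adams, F. Frick, S. Majhi and N. McBride. Hausdorff vs Gromov-Hausdorff distances. arXiv:2309.16648.

[2] A. M. Bronstein, M. M. Bronstein and R. Kimmel. Generalized multidimensional scaling: a framework for isometry-invariant partial surface matching. *Proc. Natl. Acad. Sci. USA* 103, 2006.

[3] D. Burago, Y. Burago and S. Ivanov. *A Course in Metric Geometry*. American Mathematical Society, 2001.

[4] R. A. Clark, T. Needham and T. Weighill. Generalized dimension reduction using semi-relaxed Gromov-Wasserstein distance. arXiv:2405.15959.

[5] H. Freudenthal and W. Hurewicz. Dehnungen, Verkürzungen, Isometrien. *Fund. Math.* 26, 1936.

[6] A. O. Ivanov, N. K. Nikolaeva and A. A. Tuzhilin. The Gromov-Hausdorff metric on the space of compact metric spaces is strictly intrinsic. *Math. Notes* 100, 2016.

[7] F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.

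[8] F. Mémoli. Some properties of Gromov-Hausdorff distances. *Discrete Comput. Geom.* 48, 2012.

[9] V. Oles and K. R. Vixie. Lipschitz (non-)equivalence of the Gromov-Hausdorff distances, including on ultrametric spaces. arXiv:2204.10250.

[10] A. A. Vikhrov. Bounded spaces without a geodesic in the Gromov-Hausdorff class. arXiv:2611.11527.

[11] C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer and N. Courty. Semi-relaxed Gromov-Wasserstein divergence with applications on graphs. *ICLR*, 2022.

## A Proofs

### A.1 Proof of Theorem 2

We use three lemmas. The first yields the inequality, and the other two analyze the cycle construction.

**Lemma 12.** *Let $X,Y$ be compact metric spaces, let $f:X\to Y$ and $g:Y\to X$ be maps, and let $\tau,E,\varepsilon\ge0$. Suppose that the family*

$$e_f(x,x')=\big(|d_X(x,x')-d_Y(f(x),f(x'))|-\tau\big)_+,\qquad(x,x')\in X\times X,$$

*and the analogous family $e_g$ have $\ell^p$ norm at most $E$. Suppose also that every subset of $Y$ with pairwise distances greater than $\varepsilon$ has at most $N$ points. Then*

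$$d_{\mathrm{GH}}(X,Y)\le\varepsilon+\big(2N+\tfrac12\big)\tau+\big(2N^{1-1/p}+\tfrac12\big)E.$$

*Proof.* Given $y_0\in Y$, put $x_t=g(y_t)$ and $y_{t+1}=f(x_t)$. Let $j$ be least such that $d_Y(y_i,y_j)\le\varepsilon$ for some $i<j$, and put $l=j-i$. The points $y_0,\dots,y_{j-1}$ have pairwise distances greater than $\varepsilon$. So they are distinct, and $j\le N$. The points $x_0,\dots,x_{i-1}$ are distinct too, because their images $y_1,\dots,y_i$ are.

Following the pair $(y_0,y_l)$ for $i$ rounds gives

$$d_Y(y_0,y_l)\le d_Y(y_i,y_j)+\sum_{t=0}^{i-1}\big(2\tau+e_g(y_t,y_{t+l})+e_f(x_t,x_{t+l})\big).$$

No ordered pair is repeated in the sum, so Hölder's inequality gives

$$d_Y(y_0,y_l)\le\varepsilon+2N\tau+2N^{1-1/p}E.$$

Since $y_l\in f(X)$ and $y_0$ was arbitrary, this bounds the Hausdorff distance between $f(X)$ and $Y$. The graph of $f$ shows that $d_{\mathrm{GH}}(X,f(X))\le(\tau+E)/2$. Add the two bounds. ∎

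**Lemma 13.** *Let $X,Y$ be built from a shrinking chain as in Section 4, and let $M$ be the total mass of the fibers of $Y$ before normalization. Then*

$$\varepsilon/8\le d_{\mathrm{GH}}(X,Y)\le\varepsilon\qquad\text{and}\qquad\widehat d_p(X,Y)\le\varepsilon M^{-2/p}\|\mathbf Z\|_p.$$

*Proof.* Write $X^i,Y^i$ for the fibers, viewed as subsets of $X,Y$. Using the embedding $Z_T\to Z_0$ at index $L-2$ and the identity elsewhere, we embed $X$ isometrically in $Y$ with $\varepsilon$-dense image. So $d_{\mathrm{srGW},p}(X,Y)=0$ and $d_{\mathrm{GH}}(X,Y)\le\varepsilon$.

Next map each $Y^i$ to $X^{i+2}$. Use $f_{\lfloor i/2\rfloor}$ for $0\le i\le L-3$, the identity of $Z_0$ for $i=L-2$, and the embedding $Z_T\to Z_0$ for $i=L-1$. Distances between different fibers are preserved, and each $f_t$ is used twice. The semi-coupling induced by this map therefore has

$$\|\Gamma\|_{L^p}\le2^{1/p}\varepsilon M^{-2/p}\|\mathbf Z\|_p.$$

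This proves the bound on $\widehat d_p$.

Finally, suppose that a correspondence $R$ has $\Delta=\sup_{R\times R}|\Gamma|<\varepsilon/4$. In both spaces, distances are at most $\varepsilon$ within fibers and at least $2\varepsilon$ between fibers. Hence $R\subset\bigcup_iX^i\times Y^{\pi(i)}$ for a permutation $\pi$, and

$$|\operatorname{diam}X^i-\operatorname{diam}Y^{\pi(i)}|\le\Delta.$$

Consecutive fibers are at distance $\max u+\varepsilon$, and all other distances are at most $\max u$. So $\pi$ takes consecutive indices to consecutive indices.

Choose $i$ with $\pi(i)=L-1$. Some neighbor $i'$ of $i$ has $X^{i'}$ isometric to $X^i$, and $\pi(i')\in\{L-2,0\}$. Thus

$$\varepsilon/2\le\operatorname{diam}Y^{\pi(i')}-\operatorname{diam}Y^{\pi(i)}\le2\Delta<\varepsilon/2,$$

a contradiction. ∎

From now on put $\sigma=2^{-1/s}$. When $L=2^k\ge4$, the **dyadic cycle** is the choice

$$u(i,j)=\tfrac12\sigma^{v(i-j)}\quad(i\ne j),\qquad\varepsilon=\tfrac14\sigma^k,$$

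where $v$ is the $2$-adic valuation. It meets the requirements of Section 4, and $(4\varepsilon)^s=1/L$.

**Lemma 14.** *Use the dyadic cycle. Suppose that every block has mass at most $1$ and satisfies $m(B(z,r))\ge br^s$ for $0<r\le1$, where $b>0$.*

1. *The spaces $X,Y$ lie in $\mathcal M(s,b/2)$.*
2. *If also $m(S)\le(\operatorname{diam}S)^s$ for every Borel subset $S$ of every block, then $X,Y\in\mathcal A(s,8^{-s}b/2)$.*
3. *If $\|\mathbf Z\|_p\le AT^{-\alpha}$ with $\alpha>0$, then $\widehat d_p(X,Y)\le C\,d_{\mathrm{GH}}(X,Y)^{1+2s/p+s\alpha}$, where $C$ depends only on $A,\alpha,b,s,p$.*

*Proof.* Both spaces have diameter $1/2+\varepsilon\le1$, and their masses before normalization lie in $[bL,L]$. Consider a ball of radius $r\le1$ centered in fiber $i$.

(1) If $r\le4\varepsilon$, the part of the ball in fiber $i$ already has measure at least $b(r/4\varepsilon)^s/L=br^s$. Otherwise let $l\ge0$ be least with $\sigma^l\le r$. Then $l\le k$ and $2^{-l}\ge r^s/2$. Since $\sigma^l/2+\varepsilon\le\sigma^l$, the ball contains all $2^{-l}L$ fibers with index congruent to $i$ modulo $2^l$. Its measure is at least $b2^{-l}\ge br^s/2$.

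(2) If $r<2\varepsilon$, the ball lies in one fiber and has measure at most $(2r/\varepsilon)^s/(bL)=(8r)^s/b$. Otherwise let $l\ge0$ be least with $\sigma^l\le2r$, so that $l\le k$. The ball meets only fibers with index congruent to $i$ modulo $2^l$. Its measure is at most $2^{-l}/b\le(2r)^s/b$.

(3) Since $T\ge L/4$, Lemma 13 gives $\widehat d_p(X,Y)\le\varepsilon(bL)^{-2/p}A(L/4)^{-\alpha}$. Now use $L=(4\varepsilon)^{-s}$ and $\varepsilon\le8d_{\mathrm{GH}}(X,Y)$. ∎

*Proof of Theorem 2.* (1) Let $\eta>2\widehat d_p(X,Y)$, let $0<\varepsilon\le1$, and put $r=\varepsilon^{s+1}$. Choose maximal subsets $X'\subset X$ and $Y'\subset Y$ with pairwise distances greater than $2r$. They are finite and $2r$-dense.

Take a semi-coupling $\gamma$ from $X$ to $Y$ with $\|\Gamma\|_{L^p(\gamma\otimes\gamma)}\le\eta$. Independently for each $x\in X'$, draw a point $z_x\in X\times Y$ from $\gamma$ conditioned on $B(x,r)\times Y$. Let $f(x)\in Y'$ be within $2r$ of the second coordinate of $z_x$. For $x\ne x'$,

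$$|d_X(x,x')-d_Y(f(x),f(x'))|\le|\Gamma(z_x,z_{x'})|+6r.$$

The conditioning sets are disjoint, and each has $\gamma$-measure at least $ar^s$. For $p<\infty$ it follows that

$$\mathbb E\sum_{x\ne x'}|\Gamma(z_x,z_{x'})|^p\le(ar^s)^{-2}\eta^p.$$

For $p=\infty$, every $|\Gamma(z_x,z_{x'})|$ is almost surely at most $\eta$. In either case, some outcome gives $\|e_f\|_{\ell^p}\le E$, where $\tau=6r$ and $E=(ar^s)^{-2/p}\eta$. Construct $g:Y'\to X'$ in the same way.

Points of $Y$ with pairwise distances greater than $\varepsilon$ have disjoint balls of radius $\varepsilon/2$. So there are at most $N=2^s/(a\varepsilon^s)$ of them. Applying Lemma 12 to $X',Y'$ gives

$$d_{\mathrm{GH}}(X,Y)\le4r+\varepsilon+18Nr+3N^{1-1/p}(ar^s)^{-2/p}\eta\le C(\varepsilon+\varepsilon^{1-\kappa}\eta)$$

with $C=C(s,a,p)\ge1$. Here we used $s(1-1/p)+2s(s+1)/p=\kappa-1$.

If $\eta\le1$, the choice $\varepsilon=\eta^{1/\kappa}$ gives $d_{\mathrm{GH}}(X,Y)\le2C\eta^{1/\kappa}$. If $\eta>1$, this inequality follows from the diameter bound. Let $\eta$ decrease to $2\widehat d_p(X,Y)$.

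(2) For $k\ge4$, use Example 11 with $n=2^{k-3}$, so that $L=2^k$, and take the dyadic cycle. By (2), Lemma 14 applies with $b=1/4$ and $\alpha=1+(2s-1)/p$. For this value, $1+2s/p+s\alpha=\kappa$. By Lemma 13, the GH distances are positive and tend to zero. ∎

To justify Remark 3, let $\gamma$ be a coupling with $\|\Gamma\|_{L^p}\le\eta$, and draw additional samples conditioned on $X\times B(y,r)$ for $y\in Y'$. Each point lies in at most two conditioning sets. So for some outcome, $|\Gamma|\le4(ar^s)^{-2/p}\eta$ on all pairs of samples. The samples project to $3r$-dense subsets of both spaces. Hence $d_{\mathrm{GH}}(X,Y)\le6r+2(ar^s)^{-2/p}\eta$, and optimizing $r$ gives the claim.

### A.2 Proof of Theorem 4

Let $K(\rho)$ be $\{0,1\}^{\mathbb N}$, where distinct sequences whose longest common prefix has length $l$ are at distance $\rho\sigma^l$. Give it the fair coin measure multiplied by $\rho^s$.

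A cylinder of diameter $r$ has mass $r^s$, and every set with more than one point lies in a cylinder of the same diameter. So the measure is $s$-dimensional Hausdorff measure, defined using sums of $s$-th powers of diameters. Also,

$$m(S)\le(\operatorname{diam}S)^s\quad\text{for all Borel sets }S,\tag{3}$$

$$m(B(z,r))\ge\min\{r^s/2,\ \rho^s\}.\tag{4}$$

Write $\lambda Z$ for $Z$ with distances multiplied by $\lambda$ and measure multiplied by $\lambda^s$. This operation multiplies costs by $\lambda^q$, where

$$q=p+2s.$$

Write $U\sqcup_\rho V$ for a disjoint union in which all distances between $U$ and $V$ equal $\rho$. Then $K(\rho)=K(\sigma\rho)\sqcup_\rho K(\sigma\rho)$. Call a block **tame** if it satisfies (3) and is a finite disjoint union of isometric copies of spaces $K(\rho)$, with the sum of their measures. The measure of a tame block is its Hausdorff measure.

**Lemma 15.** *Let $p<\infty$ and $0<\beta<q-1$. There are $b,A>0$ such that, for every integer $T\ge1$, some shrinking chain of length $T$ has total cost at most $AT^{-\beta}$ and consists of tame blocks with $m(B(z,r))\ge br^s$ for $0<r\le1$.*

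*Proof.* Let $\theta\le1/2$ be a positive integer power of $\sigma$, to be chosen at the end. Note that $\theta^s\le1/2$. Put

$$b=\tfrac12\theta^{3s},\qquad P=K(\theta^2)\sqcup_\theta K(\theta^2).$$

There are isometric inclusions $K(\theta^2)\subset P\subset K(\theta)$. We call the inequality $m(B(z,r))\ge br^s$, for all $z$ and $0<r\le1$, the *ball condition*.

We use two kinds of objects.

- A **body** is a tame block of mass at least $\theta^{2s}$ that satisfies the ball condition.
- A **pair** $(U,V,h)$ consists of two tame blocks of diameter at most $\theta$ that satisfy the ball condition, and a function $h:U\times V\to[0,1]$ that is $1$-Lipschitz in each variable. We also require

$$m(U)\ge2b,\qquad m(V)\ge2b,\qquad m(U)+m(V)\ge2\theta^{2s}.\tag{5}$$

By (3), a body has mass at most $1$, and each side of a pair has mass at most $\theta^s$. For a side of a pair, (5) implies the ball condition at radii $r\ge\theta$.

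A map of pairs $(U,V,h)\to(U',V',h')$ consists of Borel maps $f:U\to U'$ and $g:V\to V'$. Its cost is

$$\operatorname{cost}(f)+\operatorname{cost}(g)+2\iint_{U\times V}|h(x,y)-h'(f(x),g(y))|^p\,dm(x)\,dm(y).$$

For real $T\ge1$, let $G(T)$ be the infimum of the total costs of chains of bodies from $K(1)$ to $K(\theta)$ with at most $T$ steps. Let $H(T)$ be the corresponding infimum for chains of pairs from $(K(\theta),K(\theta),1)$ to $(K(\theta),K(\theta),0)$. By (4), these endpoints are bodies and pairs, respectively. One-step chains show that $G\le1$ and $H\le2$.

Put $n_\sigma=\lceil1/\sigma\rceil$ and $n_\theta=\lceil1/\theta\rceil$. We claim that for $T_1,T_2\ge1$,

$$G(T_1+n_\sigma T_2)\le2\sigma^qG(T_1)+n_\sigma H(T_2),\tag{6}$$

$$H(2T_1+4n_\theta T_2)\le2\theta^qG(T_1)+4n_\theta\theta^qH(T_2).\tag{7}$$

Fix a chain of bodies $(Z_t)$ admissible for $G(T_1)$, and a chain of pairs $(U_t,V_t,h_t)$ admissible for $H(T_2)$.

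*Proof of (6).* First shrink both halves of $K(1)$ simultaneously, using the chain $\sigma Z_t\sqcup_1\sigma Z_t$. It ends at $K(\sigma\theta)\sqcup_1K(\sigma\theta)$ and costs $2\sigma^q$ times as much as $(Z_t)$.

Each of these spaces is a body. Its mass is $m(Z_t)\in[\theta^{2s},1]$. A set meeting both halves has diameter $1$, so (3) holds. The ball condition follows by scaling for $r\le\sigma$. A larger ball contains a whole half, whose mass is at least $\theta^{2s}/2\ge b$.

Next bring the halves together. Put $\lambda=(1-\theta)/n_\sigma\le\sigma$. For $l=n_\sigma-1,\dots,0$ in turn, run through the spaces $\sigma U_t\sqcup\sigma V_t$ with cross distances

$$d(x,y)=\theta+l\lambda+\lambda h_t(x,y).$$

These cross distances are $1$-Lipschitz in each variable for the scaled metrics, because $\lambda\le\sigma$. They lie in $[\theta,1]$, while each side has diameter at most $\theta$. So they define a metric of diameter at most $1$.

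These spaces are also bodies. By (5), the total mass $\frac12(m(U_t)+m(V_t))$ lies in $[\theta^{2s},\theta^s]$. A set meeting both sides has diameter at least $\theta$, so (3) holds. The ball condition follows by scaling for $r\le\sigma$. A larger ball contains a whole side, whose mass is at least $\sigma^s\cdot2b=b$.

Each round starts where the preceding one ends, and costs no more than the chain of pairs. The first round starts with cross distance $1$. The last ends at $K(\sigma\theta)\sqcup_\theta K(\sigma\theta)=K(\theta)$. This proves (6).

*Proof of (7).* First shrink the two sides, one at a time. Run through $(\theta Z_t,K(\theta),1)$, and compose the last map with the inclusion $K(\theta^2)\subset P$. This composition does not change the cost. Then run through $(P,\theta Z_t,1)$ and compose with the same inclusion. We arrive at $(P,P,1)$, at $2\theta^q$ times the cost of $(Z_t)$.

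These triples are pairs. The active side has mass at least $\theta^{3s}=2b$, and it satisfies the ball condition for $r\le\theta$ by scaling. The resting side satisfies the ball condition by (4). It has mass at least $2\theta^{2s}$ by itself, which gives (5).

Now walk. Each copy of $P$ has two feet, which are copies of $K(\theta^2)$ at distance $\theta$. Put $\lambda=1/n_\theta\le\theta$. For $l=n_\theta-1,\dots,0$ in turn, we lower $h$ from $(l+1)\lambda$ to $l\lambda$ on the four products of feet, one product at a time. To treat one product, replace its two feet by $\theta U_t$ and $\theta V_t$, and use

$$h=l\lambda+\lambda h_t\qquad\text{on }\theta U_t\times\theta V_t.$$

The two feet on each side stay at distance $\theta$, and the resting feet are mapped by the identity. On each of the other three products, $h$ keeps its current constant value.

The function $h$ is $1$-Lipschitz within a foot because $\lambda\le\theta$. It is $1$-Lipschitz between feet because all of its values lie in an interval of length $\lambda\le\theta$. Each side has diameter $\theta$ and mass between $\theta^{2s}$ and $2\theta^{2s}\le\theta^s$. This gives (3) and (5). For $r\le\theta$, the ball condition follows by scaling in an active foot, and from (4) in a resting foot. So all of these triples are pairs.

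The only quantities that change are the distances within the active feet and the values of $h$ on their product. Each of the $4n_\theta$ moves therefore costs at most $\theta^q$ times as much as the chain of pairs. We end at $(P,P,0)$, and compose with $P\subset K(\theta)$ on both sides. This proves (7).

*Solving the recursions.* Put $\zeta=2^{-1/q}\in(1/2,1)$ and $T_0=\max\{n_\sigma/(1-\zeta),\,8n_\theta\}$. For $T\ge T_0$, inequalities (6) and (7) give

$$G(T)\le2\sigma^qG(\zeta T)+n_\sigma H\Big(\frac{(1-\zeta)T}{n_\sigma}\Big),$$

$$H(T)\le2\theta^qG\Big(\frac T4\Big)+4n_\theta\theta^qH\Big(\frac T{8n_\theta}\Big).$$

All arguments on the right lie in $[1,\zeta T]$. Since $\sigma^{2s}=1/4$ and $\zeta^{-\beta}\le2$, we have $2\sigma^q\zeta^{-\beta}\le\sigma^p<1$. Define

$$C_1=\frac{n_\sigma}{1-\sigma^p}\Big(\frac{n_\sigma}{1-\zeta}\Big)^\beta\ge1,$$

which does not depend on $\theta$. Since $n_\theta\le2/\theta$ and $\beta+1<q$, we can now choose $\theta$ so small that

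$$2\cdot4^\beta C_1\theta^q+4n_\theta(8n_\theta)^\beta\theta^q\le1.\tag{8}$$

With $A_0=2T_0^\beta$, we claim that

$$G(T)\le C_1A_0T^{-\beta}\qquad\text{and}\qquad H(T)\le A_0T^{-\beta}\qquad\text{for all }T\ge1.$$

For $T\le T_0$ this follows from $G\le1$ and $H\le2$. Suppose that $T>T_0$ and that the claim holds on $[1,\zeta T]$. The first recursion gives

$$G(T)\le\big(\sigma^pC_1+(1-\sigma^p)C_1\big)A_0T^{-\beta},$$

and the second gives $H(T)\le A_0T^{-\beta}$ by (8). Induction over the intervals $[1,\zeta^{-j}T_0]$ proves the claim.

A chain of bodies from $K(1)$ to $K(\theta)$ is shrinking, and it can be padded with identity maps to have length exactly $T$. The lemma follows with $A=2C_1A_0$. ∎

*Proof of Theorem 4.* Let $p<\infty$. Since $1+2s/p+s(q-1)/p=\kappa$, we can choose $\beta\in(0,q-1)$ with $1+2s/p+s\beta/p>\kappa'$. For $k\ge2$, apply Lemma 15 with $T=2^{k-1}-1$, and let $X_k,Y_k$ be the resulting spaces on the dyadic cycle.

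All fibers are tame and are scaled by the same factor, so the measures are normalized Hausdorff measures. By Lemma 14 with $\alpha=\beta/p$, the spaces lie in a fixed class $\mathcal A(s,a)$ and satisfy

$$\widehat d_p(X_k,Y_k)\le C\,d_{\mathrm{GH}}(X_k,Y_k)^{1+2s/p+s\beta/p}.$$

By Lemma 13, $0<d_{\mathrm{GH}}(X_k,Y_k)\to0$. This proves the first assertion.

For $p=\infty$, fix a positive integer power $\theta\le1/2$ of $\sigma$. Take $Z_t=K(1-t(1-\theta)/T)$, with the identity maps on sequences. This chain is shrinking and $\|\mathbf Z\|_\infty\le1/T$. By (3) and (4), Lemma 14 applies with $b=\theta^s/2$ and $\alpha=1$. ∎

### A.3 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Let $\eta>2\widehat d_p(X,Y)$, and take a semi-coupling $\gamma$ from $X$ to $Y$ with $\|\Gamma\|_{L^p}\le\eta$. Draw the values $f(x)$ independently from the conditional laws of $\gamma$. Every point has mass at least $1/n$. As in Section A.1, some outcome satisfies $\|e_f\|_{\ell^p}\le n^{2/p}\eta$ with $\tau=0$. Choose $g$ in the same way. Lemma 12 with $\varepsilon=\tau=0$ and $N=n$ gives $d_{\mathrm{GH}}(X,Y)\le\frac52n^{1+1/p}\eta$, and the inequality follows.

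For the examples, put $T=\lfloor(n-3)/4\rfloor\ge n/10$. Use Example 10 with $\varepsilon=1$ and $u(i,j)=2$ for all $i\ne j$. Then $X$ and $Y$ have $4T+2$ and $4T+3$ points, uniform measures, and diameter $3$. Lemma 13 gives $d_{\mathrm{GH}}(X,Y)\ge1/8$ and

$$\widehat d_p(X,Y)\le(4T+3)^{-2/p}(2T)^{1/p}/T\le T^{-1-1/p}\le(10/n)^{1+1/p}.\qquad∎$$

*Proof of Corollary 7.* For $X,Y\in\mathcal F_N$, Lemma 12 with $p=\infty$ and $\tau=0$ gives

$$d_{\mathrm{GH}}(X,Y)\le\varepsilon/2+5N(\varepsilon/2)\,\widehat d_\infty(X,Y).$$

This proves the lower bound.

For the upper bound, take the examples of Theorem 6 with $n=N(24\varepsilon)$, and multiply their distances by $8\varepsilon$. They have diameter $24\varepsilon$ and at most $N(24\varepsilon)$ points, so they lie in $\mathcal F_N$. They satisfy $d_{\mathrm{GH}}\ge\varepsilon$ and $\widehat d_\infty\le80\varepsilon/n$. ∎

### A.4 Proof of Theorem 8

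Lemma 12 uses the packing numbers of only one of the two spaces. So convergence in $\widehat d_\infty$ to a fixed compact space implies GH convergence, and every $\widehat d_\infty$-continuous path is GH continuous.

Let $X,Y$ be the examples from the proof of Theorem 6, with $T\ge\max\{20,1/\delta\}$. Then $\widehat d_\infty(X,Y)\le\delta$. For $0\le i<L$, the fiber $X^i$ has at most two points, and its diameter is $D_i=1-\lfloor i/2\rfloor/T$. Put $\xi=1/50$. Suppose that a path from $X$ to $Y$ stays in the set

$$\mathcal B=\{W:\widehat d_\infty(X,W)<\xi/2\}.$$

*An invariant on $\mathcal B$.* For $W\in\mathcal B$, choose $f:X\to W$ and $g:W\to X$ changing every distance by less than $\xi$. Two points of $W$ are at distance less than $3/2$ exactly when $g$ sends them to the same fiber. This is therefore an equivalence relation with at most $L$ classes.

The map $f$ sends each fiber into one class, and different fibers into different classes. So the classes can be labeled $W^i\supset f(X^i)$, and $g(W^i)\subset X^{\pi(i)}$ for a permutation $\pi$. For $i\ne j$, all distances between $W^i$ and $W^j$ are within $\xi$ of $3$ if $\pi(i),\pi(j)$ are consecutive, and within $\xi$ of $2$ otherwise. Considering $f$ shows that the first case occurs exactly when $i,j$ are consecutive. Thus $\pi$ is an automorphism of the cycle.

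Put $w_i=\operatorname{diam}W^i$ and

$$J(W)=\max_i\big(\min\{w_{i-1},w_{i+1}\}-w_i\big).$$

The classes and their adjacency are determined by the metric of $W$, so $J$ does not depend on $f$ or $g$. A correspondence of sufficiently small distortion between two members of $\mathcal B$ matches their classes and preserves adjacency. Hence $J$ is GH continuous on $\mathcal B$. Since $J(X)\le0$ and $J(Y)=1$, the path contains a space $W$ with $J(W)=1/2$. Let $i$ attain the maximum for this space.

*The value $1/2$ is impossible.* Each $w_j$ is within $\xi$ of $\operatorname{diam}g(W^j)$, which is either $0$ or $D_{\pi(j)}$. If $D_j\ge2\xi$, then $g\circ f$ is injective on the two-point set $X^j$, so it maps $X^j$ onto $X^{\pi(j)}$. In that case

$$|D_{\pi(j)}-D_j|<2\xi\qquad\text{and}\qquad|w_j-D_j|\le3\xi.\tag{9}$$

One of $D_{i-1},D_{i+1}$ equals $D_i$. If (9) held for all three indices $j\in\{i-1,i,i+1\}$, we would have $J(W)\le6\xi<1/2$. So one of these indices has $D_j<2\xi$, and all three lie within $4\xi T+4$ steps of $0$ on the cycle.

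By (9) for $j=0$, the index $\pi(0)$ lies within $4\xi T+1$ steps of $0$. Each of the three indices $\pi(j)$ is therefore within $8\xi T+5$ steps of $0$. It follows that $D_{\pi(j)}$ is within $4\xi+5/(2T)$ of $\{0,1\}$, and that $w_j$ is within $5\xi+5/(2T)$ of $\{0,1\}$. Thus $J(W)$ is within $10\xi+5/T<1/2$ of an integer, a contradiction.

Finally, suppose that a length metric were uniformly equivalent to $\widehat d_\infty$. As $T\to\infty$, it would join $X$ to $Y$ by paths whose lengths tend to zero. The $\widehat d_\infty$-diameters of these paths would also tend to zero, which we have just excluded. ∎
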